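# On the complexity of an interior-reflective scaling method for Lipschitz minimization subject to bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a $G$-Lipschitz function of $n$ variables, not assumed smooth or convex, that is to be minimized subject to bounds. Given $G$ and a bound $\Delta$ on the initial optimality gap, we give a randomized method that finds, with high probability, a $(\delta,\epsilon)$-stationary point in the sense of Goldstein. It uses $O(n^3(1+\Delta/(\delta\epsilon)))$ function values, up to logarithmic factors. No gradients are needed, and $G$ enters only through the logarithms. The best earlier bounds known to us that are polynomial in $n$ have order $\epsilon^{-2}$ with gradients and $\epsilon^{-3}$ without them. The method learns an affine scaling from yes-or-no tests along reflective paths. We also prove that the order $\epsilon^{-1}$ cannot be improved, even with gradients, once $n$ is at least logarithmic in $G/\epsilon$.

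*Keywords:* Box constraints; Affine scaling; Nonsmooth minimization; Derivative-free method; Oracle complexity

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad l\le x\le u, \tag{1.1}$$

when nothing is known about $f$ beyond Lipschitz continuity. Here $l_i<u_i$, and any bound may be infinite, so unconstrained minimization is included. The feasible set is denoted by $\mathscr F$.

For smooth $f$, Coleman and Li [3] combined an affine scaling of the variables with a line search that reflects off the bounds. They observed that the result is a descent method for an unconstrained function $f(R(y))$, which has both convex and concave kinks. In their setting the kinks lie in known places, and the scaling can be written down from the gradient and the bounds. We ask whether a scaling can be *learned* for an arbitrary Lipschitz function, so well that the steepness of its kinks ceases to govern the cost of finding a descent step.

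The standard goal in this generality is due to Goldstein [6]. A point is $(\delta,\epsilon)$-stationary if some convex combination of gradients taken within distance $\delta$ has norm at most $\epsilon$. From any other point a decrease of order $\delta\epsilon$ is available. Hence about $\Delta/(\delta\epsilon)$ descent steps suffice, where $\Delta$ bounds the initial optimality gap. The difficulty is to find each step.

Zhang et al. [15] obtained the first dimension-free bound, and it was carried over to the usual gradient oracle in [5,13]. Further results on stochastic, deterministic and first-order complexity are in [4,8,9]. Kornowski and Shamir [10] treated methods that use only function values. Davis et al. [5] used cutting planes to replace one factor $G/\epsilon$ by $n$, and removed the remaining factor for weakly convex functions. Table 1 collects these bounds.

**Table 1**
Number of evaluations divided by $\Delta/(\delta\epsilon)$, omitting logarithmic factors

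| Source | Function class | Information | Cost |
|---|---|---|---|
| [15,5,13] | Lipschitz | values and gradients | $(G/\epsilon)^2$ |
| [10] | Lipschitz | values | $n(G/\epsilon)^2$ |
| [5] | Lipschitz | values and gradients | $nG/\epsilon$ |
| [5] | weakly convex | values and gradients | $n$ |
| Theorem 8 | Lipschitz | values | $n^3$ |

Our main result is that the factor $G/\epsilon$ can be removed for every Lipschitz function, and without gradients. A Goldstein descent step can be found with work polynomial in $n$ and $\ln(G/\epsilon)$. Up to logarithms, this improves all the Lipschitz bounds in Table 1 when $G/\epsilon>n^2$, and the derivative-free bound when $G/\epsilon>n$. A lower bound shows that the resulting power of $\epsilon$ is optimal among bounds polynomial in $n$.

The new ingredient is Lemma 2. Test a direction at a stepsize whose logarithm is uniformly distributed. Near a nonstationary point, the probability of rejection behaves like a multiple of the logarithm of a star-convex function of the direction, however irregular $f$ may be.

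The way we exploit this fact draws on earlier work. Lee and Valiant [12] showed that star-convex functions can be minimized in polynomial time by Gaussian smoothing of their logarithms. We use a direct Gaussian reweighting scheme instead of their ellipsoid method. Its weight is a linearization of the kernel of Bubeck, Eldan and Lee [2], and it uses sampled quadratic models as Lattimore and György [11] do. Both of those papers concern convex functions. The resulting update also resembles covariance matrix adaptation [7].

Section 2 reduces (1.1) to a local problem by means of the reflective transformation. Section 3 introduces the random line search and proves the basic inequality. Section 4 describes the scaling procedure, and Section 5 establishes its complexity. The lower bound is proved in Section 6. Section 7 treats inexact values, Hölder functions and general convex constraints, and Section 8 contains concluding remarks.

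Norms are Euclidean, $\|\cdot\|_F$ is the Frobenius norm, and $a_+=\max(a,0)$. A superscript $+$ marks an updated quantity. Constants in $O(\cdot)$ are absolute. Unless stated otherwise we make the following assumption.

**Lipschitz and boundedness assumption.** We are given $x_1\in\operatorname{int}(\mathscr F)$ and positive numbers $G,\Delta,\delta,\epsilon$ with $\epsilon\le G$. The function $f$ is $G$-Lipschitz on $\mathscr F$, it can be evaluated exactly, and $f(x_1)-\inf_{\mathscr F}f\le\Delta$.

## 2. Stationarity and the reflective transformation

For $x\in\mathscr F$, let $\partial_\delta f(x)$ be the closed convex hull of the gradients $\nabla f(y)$, taken over points of differentiability $y\in\operatorname{int}(\mathscr F)$ with $\|y-x\|<\delta$. By Rademacher's theorem this compact set is nonempty. Let $N_\delta(x)$ be the convex cone generated by the coordinate vectors $-e_i$ with $x_i-l_i<\delta$ and $e_i$ with $u_i-x_i<\delta$.

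**Definition 1.** A point $x\in\mathscr F$ is *$(\delta,\epsilon)$-stationary* if $\partial_\delta f(x)+N_\delta(x)$ contains a vector of norm at most $\epsilon$.

Without bounds this is Goldstein's condition. With bounds, the cone imposes the usual sign conditions on the multipliers.

The reflective transformation $R:\mathbb R^n\to\mathscr F$ of [3] acts on each component separately. Its $i$th component is the identity on $[l_i,u_i]$ and is symmetric about each finite bound. Thus $t\mapsto R(x+td)$ is the reflective path from $x$ in the direction $d$. The map $R$ is 1-Lipschitz. Off a locally finite union of hyperplanes it is a local isometry into $\operatorname{int}(\mathscr F)$, with Jacobian $\operatorname{diag}(\pm1)$.

Reflection alone loses the sign conditions. For example, if $f(x)=-x$ on $[0,1]$, then $f(R(y))=-|y|$ near the origin, and the origin is stationary for this function. To restore the signs we add a multiple of

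$$V(y)=\sum_i\big[(l_i-y_i)_++(y_i-u_i)_+\big].$$

For a current point $x\in\mathscr F$, define the *local function*

$$F(s)=\frac{48}{\delta\epsilon}\Big[f(R(y))+2G\,V(y)-f(x)\Big],\qquad y=x+\frac{\delta}{8}s, \tag{2.1}$$

on the ball $B=\{s:\|s\|<8\}$. Each value of $F$ costs one value of $f$ at a feasible point.

**Definition 2.** A vector $w$ is a *uniform descent vector of rate $c$* if $\nabla F(s)^Tw\le-c$ for almost every $s\in B$.

**Lemma 1.** *Let $K=18\sqrt n\,G/\epsilon$.*

(a) *$F$ is $K$-Lipschitz and $F(0)=0$.*

(b) *For $d\in B$, $\;f(R(x+\delta d/8))\le f(x)+\delta\epsilon F(d)/48$.*

(c) *If $x$ is not $(\delta,\epsilon)$-stationary, there is a uniform descent vector $w_*$ of rate $3$ with $\|w_*\|=\frac12$.*

**Proof.** Parts (a) and (b) hold because $V$ is nonnegative, is $\sqrt n$-Lipschitz, and vanishes on $\mathscr F$.

For almost every $s\in B$, the map $R$ is a local isometry at $y$ and $f$ is differentiable at $R(y)$. Since $\|R(y)-x\|<\delta$, the vector $g=\nabla f(R(y))$ belongs to $\partial_\delta f(x)$. The $i$th component of $\frac\epsilon6\nabla F(s)$ is

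$$\begin{cases} g_i&\text{if } l_i<y_i<u_i,\\ \pm g_i-2G\le g_i&\text{if } y_i<l_i,\\ \pm g_i+2G\ge g_i&\text{if } y_i>u_i.\end{cases}$$

The second case requires $x_i-l_i<\delta$ and the third requires $u_i-x_i<\delta$. Therefore

$$\tfrac\epsilon6\nabla F(s)\in\partial_\delta f(x)+N_\delta(x)\quad\text{for almost every } s\in B. \tag{2.2}$$

The set on the right is closed and convex. If $x$ is not stationary, its element $\bar g$ of least norm has $\|\bar g\|>\epsilon$, and every element has inner product at least $\|\bar g\|^2$ with $\bar g$. Take $w_*=-\bar g/(2\|\bar g\|)$. □

We call $d\in B$ *acceptable* if $F(d)\le-1$. Our task is to find an acceptable direction whenever a vector $w_*$ as in (c) exists. From here through Theorem 7, $F$ may be any $K$-Lipschitz function on $B$ with $F(0)=0$ and $K\ge1$.

## 3. A reflective line search with a random stepsize

The methods of [5,15] are based on the average gradient $\int_0^1\nabla F(td)\,dt$. If $d$ is not acceptable, this vector separates $d$ from $w_*$. However, the gradients being averaged can have size $K$, while the margin of separation can have size one. Sampling them leads to a cost polynomial in $K$.

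Two observations remove this cost. First, the average gradient is itself a gradient with respect to $d$, namely that of $\int_0^1F(td)\,dt/t$. Second, separation survives when $F(td)$ is replaced by a bounded increasing function of $F(td)+2t$. The integral then has size $\ln K$ and can be sampled with a single comparison.

Put

$$L=100+5\ln(nK),\qquad t_0=e^{-L}.$$

Then

$$(8K+2)t_0<\tfrac12,\qquad K\sqrt n\,t_0\le\tfrac12. \tag{3.1}$$

A *trial* of a direction $d\in B$ draws two independent random numbers. The stepsize $t$ has $\ln t$ uniform on $[-L,0]$. The tolerance $\vartheta$ has the symmetric triangular density on $[\frac12,1]$. The trial *rejects* $d$ if

$$F(td)>\vartheta-2t. \tag{3.2}$$

This is an Armijo test with a tolerance, made at one point of the reflective path.

Let $\varphi$ be the distribution function of $\vartheta$. It is continuously differentiable, with $0\le\varphi'\le4$. The probability of rejection is $\Psi(d)/L$, where

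$$\Psi(d)=\int_{t_0}^1\varphi\big(F(td)+2t\big)\,\frac{dt}{t}. \tag{3.3}$$

The function $\Psi$ is Lipschitz on $B$, and $0\le\Psi\le L$.

**Lemma 2.** *Let $w$ be a uniform descent vector of rate $2$. For almost every $d\in B$,*

$$\nabla\Psi(d)^T(d-w)\ \ge\ \begin{cases}1&\text{if } d \text{ is not acceptable},\\ 0&\text{otherwise}.\end{cases} \tag{3.4}$$

**Proof.** By Fubini's theorem, almost every $d\in B$ has the following property: for almost every $t\in[t_0,1]$, $F$ is differentiable at $td$ and $\nabla F(td)^Tw\le-2$. Fix such a $d$. By dominated convergence we may differentiate (3.3) under the integral sign, and the factor $t$ from the chain rule cancels the factor $1/t$. Since $\varphi'\ge0$,

$$\begin{aligned}\nabla\Psi(d)^T(d-w)&=\int_{t_0}^1\varphi'\big(F(td)+2t\big)\,\nabla F(td)^T(d-w)\,dt\\ &\ge\int_{t_0}^1\varphi'\big(F(td)+2t\big)\,\big(\nabla F(td)^Td+2\big)\,dt\\ &=\varphi\big(F(d)+2\big)-\varphi\big(F(t_0d)+2t_0\big).\end{aligned}$$

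The last term is zero by (3.1). The first term is nonnegative, and it equals $1$ if $F(d)>-1$. □

Outside the acceptable set, (3.4) says that $e^\Psi$ satisfies the differential inequality of a function that is star-convex about $w$. The constant $K$ affects the range of $\Psi$ only through $L$.

## 4. The affine scaling procedure

The procedure maintains a vector $\mu$ and a positive definite matrix $\Sigma=DD^T$, where $D$ is, for example, the Cholesky factor. It samples directions isotropically in the scaled variables $D^{-1}(d-\mu)$. The parameters are

$$\sigma=\frac1{24\sqrt{nL^3}},\qquad \eta=\frac{\sigma^2}{40nL},\qquad T=\Big\lceil\frac{64nL^2}{\eta}\Big\rceil=O(n^3L^6). \tag{4.1}$$

Since $\ln n\le(L-100)/5$ and $\ln L\le\ln100+(L-100)/100$, we have $4\ln(576nL^3)\le L$. Equivalently,

$$e^{-L}\le\sigma^8. \tag{4.2}$$

---

**The scaling procedure**

Set $\mu=0$, $\Sigma=I$.

For $k=1,\dots,T$:

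1. Let $m=\|\mu\|^2+\operatorname{tr}\Sigma$. If $m>8$, set
$$\mu^+=(I+\Sigma/m)^{-1}\mu,\qquad \Sigma^+=(I+\Sigma/m)^{-1}\Sigma,$$
and go to the next iteration.
2. Draw $\xi\sim N(0,I)$. If $\sigma\|\xi\|\ge1$, go to the next iteration. Otherwise set $d=\mu+\sigma D\xi$.
3. Make a trial of $d$. If it rejects $d$, set
$$\mu^+=\mu-\eta\gamma DP^{-1}\xi,\qquad \Sigma^+=DP^{-1}D^T,$$
where $P=I+2\eta(\xi\xi^T-I)$ and $\gamma=\sigma^{-1}+\sigma(n+1-\|\xi\|^2)$.
4. If $F(d)\le-1$, return $d$.

If no direction has been returned, report failure.

---

Fig. 1. Search for an acceptable direction.

The procedure is well defined. We have $P\succeq\frac12I$, and

$$m\le8,\quad \sigma\|\xi\|\le2\quad\Longrightarrow\quad\|\mu+\sigma D\xi\|\le\|\mu\|+2\|D\|_F\le\sqrt{5m}<8. \tag{4.3}$$

An iteration uses at most two values of $F$, $O(n)$ random numbers and $O(n^3)$ arithmetic operations.

To interpret the updates, regard the density $p$ of $N(\mu,\Sigma)$ as a weight on the candidates for $w_*$. For a candidate $w$, write $z=D^{-1}(w-\mu)$ and

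$$Z(\xi,z)=\|\xi\|^2-n-\gamma\,\xi^Tz-(\xi^Tz)^2+\|z\|^2. \tag{4.4}$$

For each $\xi$, this quadratic has mean zero under $p$. We will see that at a uniform descent vector it tends to be positive when a rejection occurs. Step 3 multiplies $p$ by $e^{\eta Z}$, and so moves weight towards such vectors.

**Lemma 3.** *Let $p^+$ be the density of $N(\mu^+,\Sigma^+)$.*

(a) *After an update in step 1, $\ \ln p^+(w)\ge\ln p(w)+\frac1{16}$ whenever $\|w\|\le1$.*

(b) *After an update in step 3, $\ \ln p^+(w)=\ln p(w)+\eta Z(\xi,z)-\Lambda(\xi)$ for every $w$, where*

$$\Lambda(\xi)\le2\eta^2\|\xi\xi^T-I\|_F^2+4\eta^2\sigma^{-2}\|\xi\|^2. \tag{4.5}$$

**Proof.** (a) Completing the square shows that $p^+(w)=c\,p(w)e^{-\|w\|^2/(2m)}$ for some constant $c$. Since $\Sigma\preceq mI$, we have $\|\mu^+\|^2+\operatorname{tr}\Sigma^+\ge m/4$. Jensen's inequality gives

$$c=\int p^+(w)\,e^{\|w\|^2/(2m)}\,dw\ge e^{1/8}.$$

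The claim follows because $\|w\|^2/(2m)\le\frac1{16}$ when $\|w\|\le1$.

(b) In the variable $z$, the product $p\,e^{\eta Z}$ is proportional to $\exp(-\frac12z^TPz-\eta\gamma\,\xi^Tz)$. After normalization it is the Gaussian with mean $-\eta\gamma P^{-1}\xi$ and covariance $P^{-1}$, which is $p^+$. The logarithm of the normalizing constant is

$$\Lambda(\xi)=\tfrac12\big[\operatorname{tr}(P-I)-\ln\det P\big]+\tfrac12\eta^2\gamma^2\,\xi^TP^{-1}\xi.$$

The bracket is at most $\|P-I\|_F^2$, because $a-\ln(1+a)\le a^2$ for $a\ge-\frac12$. For the last term use $P^{-1}\preceq2I$, together with $0\le\gamma\le2/\sigma$ when $\sigma\|\xi\|<1$. □

## 5. Complexity of the interior-reflective scaling method

In Lemmas 4–6 we assume that there is a uniform descent vector $w_*$ of rate $3$ with $\|w_*\|\le\frac12$. For the analysis only, let

$$w=w_*+t_0\varsigma,$$

where $\varsigma$ is uniform on $\{-1,1\}^n$ and independent of the procedure. By (3.1), every value of $w$ is a uniform descent vector of rate $2$ with $\|w\|\le1$. Progress is measured by

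$$\Phi=-E_\varsigma\ln p(w)-\tfrac n2\ln(2\pi e\,t_0^2). \tag{5.1}$$

In the scaled variables,

$$z=z_*+C\varsigma,\qquad z_*=D^{-1}(w_*-\mu),\qquad C=t_0D^{-1}.$$

**Lemma 4.** *Initially $\Phi\le nL$. At every iteration $\Phi\ge0$ and*

$$\|z_*\|^2+\|C\|_F^2\le4\Phi+2n.$$

**Proof.** If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $CC^T$, then

$$2\Phi=\|z_*\|^2+\sum_i(\lambda_i-1-\ln\lambda_i).$$

Every term is nonnegative. Initially $\|z_*\|\le\frac12$ and $\lambda_i=e^{-2L}$, which gives the first claim. The last claim follows from $\lambda\le2(\lambda-1-\ln\lambda)+2\ln2$. □

Consider an iteration that begins in a given state $(\mu,\Sigma)$. Let $q$ be the probability that it returns a direction. Let $Y=1$ if it makes an update in step 3, and $Y=0$ otherwise. The next lemma converts (3.4) into a statement about the update.

**Lemma 5.** *If $m\le8$ and $\Phi\le8nL$, then*

$$E\big[Y\,Z(\xi,z)\big]\ge\frac{1-2q}{4L},$$

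*where the expectation is over $\varsigma$ and the random choices of the iteration.*

**Proof.** We first show that the event

$$\mathscr G=\{\sigma\|\xi\|<1,\ \ \sigma|\xi^Tz|<\tfrac12\}$$

is very likely. Put $\rho=6\sqrt{nL}$. By Lemma 4, $\|z_*\|^2+\|C\|_F^2\le\rho^2$. Average over $\varsigma$, using $\cosh a\le e^{a^2/2}$, and then apply the Cauchy–Schwarz inequality:

$$\begin{aligned}E\exp\Big(\pm\frac{\xi^Tz}{2\rho}\Big)&\le E\exp\Big(\pm\frac{\xi^Tz_*}{2\rho}+\frac{\|C^T\xi\|^2}{8\rho^2}\Big)\\ &\le\exp\Big(\frac{\|z_*\|^2}{4\rho^2}\Big)\det\Big(I-\frac{CC^T}{2\rho^2}\Big)^{-1/4}\le(2e)^{1/4}<2.\end{aligned}$$

Since $4\sigma\rho=1/L$, Markov's inequality gives $\operatorname{Prob}(\sigma|\xi^Tz|\ge\frac12)\le4e^{-L}$. Similarly, $E\,e^{\|\xi\|^2/4}=2^{n/2}$ gives $\operatorname{Prob}(\sigma\|\xi\|\ge1)\le e^{-L}$. Hence

$$\operatorname{Prob}(\mathscr G^c)\le5e^{-L}. \tag{5.2}$$

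Next fix $\varsigma$, and put $d=\mu+\sigma D\xi$ and $b=\xi-z/\sigma$. Then $d-w=\sigma Db$. For a Lipschitz function $\omega(\xi)$ define

$$\mathscr A\omega=\omega\,(\xi^Tb-n)-\nabla\omega^Tb.$$

Suppose that $\omega$ vanishes for $\sigma\|\xi\|\ge2$. By (4.3), $d$ lies in $B$ on the support of $\omega$. Integration by parts against the Gaussian density gives

$$E_\xi\big[\Psi(d)\,\mathscr A\omega\big]=E_\xi\big[\omega\,\nabla\Psi(d)^T(d-w)\big]. \tag{5.3}$$

We use the two weights

$$\omega_0=1+\sigma\xi^Tz,\qquad \omega=(\omega_0)_+\min\{1,(2-\sigma\|\xi\|)_+\}.$$

The first produces the quadratic (4.4):

$$\mathscr A\omega_0=(1+\sigma\xi^Tz)\Big(\|\xi\|^2-n-\frac{\xi^Tz}{\sigma}\Big)-\sigma\xi^Tz+\|z\|^2=Z(\xi,z).$$

The second is nonnegative and admissible in (5.3). On the open set $\mathscr G$ we have $\omega=\omega_0\ge\frac12$, and therefore $\mathscr A\omega=Z$. Apply Lemma 2 in (5.3) and average over $\varsigma$. With (5.2) this yields

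$$E\big[\Psi(d)\,\mathscr A\omega\big]\ge\tfrac12\operatorname{Prob}\big(\mathscr G,\ F(d)>-1\big)\ge\tfrac12\big(1-q-5e^{-L}\big). \tag{5.4}$$

It remains to bound the effect of the truncation. Write $a=1/\sigma$. We have $n\le a^2$ and $\|z\|\le\rho\sqrt{n+1}\le a^2$. For $\|\xi\|\le2a$ it follows that $\|b\|\le2a^3$, that both weights are at most $3a^2$ in absolute value, and that their gradients have norm at most $4a$. Thus, almost everywhere on this set,

$$|Z|,\ |\mathscr A\omega|\le3a^2(4a^4+a^2)+8a^4\le13a^6.$$

By the definition of $\Psi$, $\;L\,E[YZ]=E[\mathbf 1_{\{\sigma\|\xi\|<1\}}\Psi(d)Z]$. The last integrand equals $\Psi(d)\mathscr A\omega$ on $\mathscr G$, and both vanish for $\|\xi\|>2a$. So (5.2) and (4.2) give

$$\big|L\,E[YZ]-E[\Psi(d)\,\mathscr A\omega]\big|\le26La^6\cdot5e^{-L}\le130L\sigma^2\le\tfrac18.$$

Combining this with (5.4), we obtain $L\,E[YZ]\ge\frac14-\frac q2$. □

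**Lemma 6.** *Let $\theta=\eta/(8L)$. If an iteration begins with $\Phi\le8nL$, then*

$$E\,\Phi^+\le\Phi-\theta+4\theta q.$$

**Proof.** If $m>8$, Lemma 3(a) gives $\Phi^+\le\Phi-\frac1{16}\le\Phi-\theta$.

If $m\le8$, Lemma 3(b) gives $E\,\Phi^+=\Phi-\eta E[YZ]+E[Y\Lambda]$. Since $E\|\xi\xi^T-I\|_F^2=n^2+n$, it follows from (4.5) and (4.1) that

$$E[Y\Lambda]\le4\eta^2n^2+4\eta^2n\sigma^{-2}\le5\eta^2n\sigma^{-2}=\theta.$$

By Lemma 5, $\eta E[YZ]\ge2\theta-4\theta q$. □

We can now solve the local problem.

**Theorem 7.** *Let $F$ be $K$-Lipschitz on $B$, with $K\ge1$ and $F(0)=0$. Suppose that $F$ has a uniform descent vector of rate $3$ and norm at most $\frac12$. Then the procedure in Fig. 1 returns an acceptable direction with probability at least $\frac34$. It uses $O(n^3\ln^6(2nK))$ values of $F$.*

**Proof.** Let $\Phi_k$ be the value of $\Phi$ after $k$ iterations. Let $q_k$ be the probability, given the past, that iteration $k$ returns a direction. Let $\kappa$ be the first $k$ at which a direction is returned, or $\Phi_k>8nL$, or $k=T$.

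Lemma 6 applies to every iteration up to and including $\kappa$. Moreover $E\sum_{k\le\kappa}q_k\le1$, since this is the probability of a return by iteration $\kappa$. Summing the conditional inequalities gives

$$E\,[\Phi_\kappa+\theta\kappa]\le nL+4\theta\le2nL.$$

If the procedure fails, then either $\Phi_\kappa>8nL$ or $\theta\kappa=\theta T\ge8nL$. Since $\Phi_\kappa\ge0$, Markov's inequality bounds the probability of failure by $\frac14$. The count of evaluations follows from (4.1). □

The complete method is stated in Fig. 2. The number $\beta\in(0,1)$ is the permitted probability of error.

---

**An interior-reflective scaling method**

Set $S=48\Delta/(\delta\epsilon)$ and $J=\lceil\log_2((S+1)/\beta)\rceil$.

For $j=1,2,\dots$:

1. Form the local function (2.1) at $x=x_j$.
2. Run the procedure in Fig. 1, with fresh random numbers each time, until it returns a direction $d$ or has failed $J$ times.
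3. In the latter case stop and output $x_j$. Otherwise set $x_{j+1}=R(x_j+\delta d/8)$.

---

Fig. 2. The complete method.

The main result follows.

**Theorem 8.** *Under the Lipschitz and boundedness assumption, the method in Fig. 2 has the following properties.*

- *Its output is $(\delta,\epsilon)$-stationary with probability at least $1-\beta$.*
- *With probability one, every point at which it evaluates $f$ is strictly feasible.*
- *The number of evaluations of $f$ is at most*

$$1+2TJ(S+1)=O\!\left(n^3\Big(1+\frac{\Delta}{\delta\epsilon}\Big)\,\ln^6\frac{2nG}{\epsilon}\;\ln\frac{2+\Delta/(\delta\epsilon)}{\beta}\right). \tag{5.5}$$

*The number of arithmetic operations is $O(n^3)$ times this bound.*

**Proof.** By Lemma 1(b), each move decreases $f$ by at least $\delta\epsilon/48$. Hence there are at most $S+1$ iterates, which gives (5.5) and the operation count.

If $x_j$ is not stationary, Lemma 1(c) and Theorem 7 show that the method stops there with conditional probability at most $4^{-J}$. The probability of a nonstationary output is therefore at most $(S+1)4^{-J}\le\beta$.

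Finally, every sampled vector $d$ or $td$ has a density given the past. So the corresponding point $y$ in (2.1) almost surely avoids the hyperplanes that $R$ maps to the boundary. □

## 6. A lower bound

We now show that the factor $1/\epsilon$ in (5.5) is necessary. The algorithm is allowed any *local* oracle: the answer at $x$ may be any quantity determined by $f$ on arbitrarily small neighborhoods of $x$. This includes the value, the gradient and the Clarke subdifferential. The proof adapts the hidden path technique of local search [1,14] to Definition 1.

**Theorem 9.** *Let $\mathscr F=\mathbb R^n$ and $x_1=0$. Suppose that*

$$N=\Big\lfloor\frac{\min\{\Delta/\delta,\ G\}}{12000\,\epsilon}\Big\rfloor\ge1\qquad\text{and}\qquad n\ge3+\log_2N.$$

*For every randomized algorithm that makes fewer than $N$ calls to a local oracle, there is a function satisfying the Lipschitz and boundedness assumption on which the output is $(\delta,\epsilon)$-stationary with probability at most $\frac14$.*

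**Proof.** Write $x=(\tau,y)\in\mathbb R\times\mathbb R^{n-1}$. Put $c_j=0$ for integers $j\le1$, and let $c_2,c_3,\dots$ be independent and uniform in the unit ball of $\mathbb R^{n-1}$. Let $c(\tau)$ be the piecewise linear curve with $c(8j)=c_j$. It is $\frac14$-Lipschitz. Set

$$r=\tfrac1{16},\qquad \tau_*=8(2N+1),\qquad M=32(\tau_*+1),\qquad \varrho(x)=\|y-c(\tau)\|.$$

Define $f_0=\min(f_1,f_2)$, where

$$f_1=|\tau|+\|y\|,\qquad f_2=\varrho+M(\varrho-r)_++|\tau-\tau_*|-\tau_*-2Mr.$$

Using $Mr=2\tau_*+2$ and $\|y\|\le\varrho+1$, we find

$$f_2<f_1\ \text{ if }\varrho\le2r,\qquad f_2>f_1\ \text{ if }\varrho\ge4r. \tag{6.1}$$

The function $f_0$ is Lipschitz with constant $2M\le1600N$, and $f_0(0)-\inf f_0=\tau_*\le24N$. Hence

$$f(x)=480\,\delta\epsilon\,f_0\big(x/(160\delta)\big)$$

satisfies the assumption. Its $(\delta,\epsilon)$-stationary points correspond to the $(\frac r{10},\frac13)$-stationary points of $f_0$, so we work with $f_0$.

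*Location of the stationary points.* We claim that every stationary point satisfies

$$\varrho\le r/2,\qquad|\tau-\tau_*|<1. \tag{6.2}$$

Let $x$ violate (6.2). On the ball of radius $r/10$ about $x$, the vector $y-c(\tau)$ differs from its value at $x$ by at most $r/8$. If $\varrho(x)>r/2$, let $\hat y$ be its direction at $x$. Its direction anywhere in the ball then has inner product at least $0.9$ with $\hat y$. In each of the following cases we give a vector $v$ along which $f_0$ decreases throughout the ball.

(i) Suppose $\varrho(x)\le r/2$, so that $|\tau-\tau_*|\ge1$. On the ball, $f_0=f_2$ and $\varrho<r$. Along $v=(\operatorname{sgn}(\tau_*-\tau),0)$ the slope is at most $-1+\frac14$.

(ii) Suppose $\varrho(x)>r/2$, and either $\varrho(x)\le3r/2$ or $|\tau|\le1$. Along $v=(0,-\hat y)$ the slope of $f_2$ is at most $-0.9$. In the first alternative $f_0=f_2$ on the ball. In the second, $c=0$ on the ball, so the slope of $f_1$ is also at most $-0.9$.

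(iii) Suppose $\varrho(x)>3r/2$ and $|\tau|>1$. Along $v=(-2\operatorname{sgn}\tau,-\hat y)$ the slope of $f_1$ is at most $-1$. The slope of $f_2$ is at most $(1+M)(-0.9+0.5)+2\le-1$.

In every case, all gradients $g$ of $f_0$ in the ball satisfy $g^Tv/\|v\|\le-1/\sqrt5<-\frac13$. This proves (6.2).

*Information gained by the queries.* Fix the random choices of the algorithm, and count its output as a final query. There are then at most $N$ queries. Define the index of a point by $i=\lceil\tau/8\rceil$. The answer at a point of index $i$ depends only on the $c_j$ with $j\le i+1$.

Consider a simulated run in which query $k$ is answered correctly if its index is at most $2k$, and is answered as for $f_1$ otherwise. By induction, query $k$ of this run depends only on the $c_j$ with $j\le2k-1$.

Suppose that its index $i$ exceeds $2k$. Then $c(\tau)$ is a convex combination of $c_{i-1}$ and $c_i$, which remain independent and uniform given the query. One of them has coefficient at least $\frac12$. Conditioning on the other shows that $\varrho\le4r$ has probability at most $(8r)^{n-1}=2^{1-n}$.

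Thus, except with probability $N2^{1-n}\le\frac14$, each query $k$ of index greater than $2k$ has $\varrho>4r$. In that event (6.1) shows that the simulated and true runs coincide. The output then violates (6.2), since a point satisfying (6.2) has index at least $2N+1$. Averaging over the algorithm's random choices and then fixing the curve completes the proof. □

For fixed $G$, $\Delta$ and $\delta$, Theorem 9 applies in dimension $O(\ln(1/\epsilon))$. It therefore excludes every bound of the form $\operatorname{poly}(n)\,\epsilon^{-a}$ with $a<1$. When $\Delta\le G\delta$ and the hypotheses of Theorem 9 hold, the upper and lower bounds agree up to $n^3$ and logarithmic factors.

## 7. Inexact values, Hölder functions and convex constraints

The method tolerates errors in the function values, and the permitted error depends on $G$ only through a logarithm.

**Corollary 10.** *Suppose that the values of $f$ are supplied with arbitrary errors of size at most $\delta\epsilon/(3072\,T)$. Replace the threshold $-1$ in step 4 of Fig. 1 by $-\frac34$, and replace $J$ by $J+1$. Then Theorem 8 remains true, with the same order of complexity.*

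**Proof.** The computed values of $F$ are in error by at most $1/(32T)$. Couple the modified procedure with the exact, unmodified one by using the same random numbers. A trial can have different outcomes in the two runs only if $\vartheta$ is within $1/(32T)$ of $F(td)+2t$. Since $\varphi'\le4$, this happens during the exact run with probability at most $\frac14$.

Otherwise the modified procedure returns no later than the exact one. It therefore succeeds with probability at least $\frac12$ at a nonstationary point. Any direction it returns has $F(d)\le-\frac12$, so there are at most $2S+1$ iterates. The probability of a nonstationary output is at most $(2S+1)2^{-J-1}\le\beta$. □

Because a very large Lipschitz constant costs so little, we can also treat some functions that have none. Gradients may then fail to exist, so we state stationarity in its dual form, as the absence of a direction of uniform descent.

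**Corollary 11.** *Let $h:\mathscr F\to\mathbb R$ satisfy $|h(x)-h(y)|\le H\|x-y\|^\alpha$, where $H>0$ and $\alpha\in(0,1)$ are known, and let $h(x_1)-\inf_{\mathscr F}h\le\Delta$. Put*

$$Q=2+n+1/\alpha+H\delta^{\alpha-1}/\epsilon.$$

*With probability at least $1-\beta$ one can find $x\in\mathscr F$ for which no unit vector $v$ has both of the following properties:*

(a) *$v^T\nu\le0$ for every $\nu\in N_{2\delta}(x)$;*

(b) *$h(y+tv)\le h(y)-2\epsilon t$ whenever $t>0$ and both $y$ and $y+tv$ are feasible and within distance $2\delta$ of $x$.*

*The number of values of $h$ is bounded by the right side of (5.5), with $\alpha^{-1}\ln Q$ in place of $\ln(2nG/\epsilon)$.*

**Proof.** For an absolute constant $c\ge1$ to be chosen, put $r=\delta Q^{-c/\alpha}$, $G=\epsilon+Hr^{\alpha-1}$ and

$$f(x)=\inf_{y\in\mathscr F}\{h(y)+G\|x-y\|\}.$$

This function is $G$-Lipschitz, and $f(x_1)-\inf_{\mathscr F} f\le\Delta$. The infimum is attained within distance $r$ of $x$, so

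$$0\le h-f\le Hr^\alpha\le\delta\epsilon\,Q^{1-c}.$$

Also $G/\epsilon\le Q^{1+c/\alpha}$. Hence $L=O(c\,\alpha^{-1}\ln Q)$ and $T=O(c^6Q^{15})$. For a sufficiently large $c$, the values of $h$ are therefore admissible approximations to those of $f$ in Corollary 10. We obtain, with the stated probability and cost, a $(\delta,\epsilon)$-stationary point $x$ of $f$.

Suppose that $v$ satisfies (a) and (b). Let $x'\in\operatorname{int}(\mathscr F)$ with $\|x'-x\|<\delta$, and let $y$ attain the infimum defining $f(x')$. Then $\|y-x\|<2\delta$, so (a) makes $y+tv$ feasible for small $t>0$. By (b),

$$f(x'+tv)\le h(y+tv)+G\|x'-y\|\le f(x')-2\epsilon t.$$

Every element of $\partial_\delta f(x)+N_\delta(x)$ thus has inner product at most $-2\epsilon$ with $v$. This contradicts stationarity. □

Coleman and Li [3] close by considering linear equations in addition to the bounds. Our bound extends to that problem if $f$ can also be evaluated at infeasible points.

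**Corollary 12.** *Let $\mathscr C$ be a closed convex set with a computable projection, and let $x_1\in\mathscr C$. Suppose that $f$ is $G$-Lipschitz and can be evaluated on all of $\mathbb R^n$, and that $f(x_1)-\inf_{\mathscr C}f\le\Delta$. In Definition 1, take gradients from the whole ball of radius $\delta$, and let $N_\delta(x)$ be the closed convex cone generated by the outward normals to $\mathscr C$ at its points in that ball. Then a $(\delta,\epsilon)$-stationary point of $f$ on $\mathscr C$ can be found with probability at least $1-\beta$, using the number of evaluations in (5.5) and as many projections.*

**Proof.** Replace the bracket in (2.1) by $f(y)+G\operatorname{dist}(y,\mathscr C)-f(x)$, and replace $R$ in Fig. 2 by the projection $\Pi$ onto $\mathscr C$. Part (a) of Lemma 1 is unchanged. Part (b) holds because $f(\Pi y)\le f(y)+G\operatorname{dist}(y,\mathscr C)$.

Where it exists, the gradient of the distance function is either zero or a normal at $\Pi y$. Moreover $\|\Pi y-x\|\le\|y-x\|<\delta$. This gives (2.2), and hence part (c). The probability and evaluation bounds now follow as in Theorem 8. □

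## 8. Concluding remarks

For general Lipschitz functions, the polynomial dependence on the Lipschitz constant in earlier stationarity bounds can be exchanged for a polynomial dependence on the dimension. Weak convexity and gradients are both unnecessary for this. The resulting order $1/\epsilon$ is optimal among bounds polynomial in $n$, and the reflective transformation accommodates bounds while keeping all evaluations strictly feasible.

The result is a worst-case complexity bound. The constants in (4.1) were chosen to keep the proofs short and are far too large for computation, and we report no experiments. The output is stationary with high probability, but the method supplies no convex combination of gradients as a certificate.

Two questions remain open. We do not know the correct power of $n$ in (5.5). Also, when $\Delta$ is much larger than $G\delta$, Theorem 9 gives a lower bound of order only $G/\epsilon$, so the best dependence on $\delta$ in moderate dimension is not determined.
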